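\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\textnormal{var}}
\newcommand{\cov}{\textnormal{cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\bf Dependent connections as treatment: asymptotic normality for edge interventions without local dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the treatments in a study are the edges of a network, they are rarely independent. The central limit theorem of Chen, Hu and Jiang for edge interventions requires most local treatments to be exactly independent, and it takes the fitted network model to be the true one. We construct an inverse probability weighting estimator that needs neither requirement. It is unbiased and satisfies a Berry--Esseen bound for every known network distribution with conditional overlap, whatever the range of dependence and without any decay of correlations. It equals the original estimator under independent edges or independent blocks, and its worst-case mean squared error is of optimal order. We then fit an exponential random graph model to the same network. For prespecified interventions, and for interventions defined from the fitted model, the normal approximation holds at the root-$n$ scale as soon as the Fisher information grows faster than $\log n$. The result is uniform over the parameter set, including at phase transitions. We also provide valid confidence intervals.

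\medskip
\noindent{\bf Keywords:} Berry--Esseen bound; conditional overlap; Gibbs sampler; interference; random graph model
\end{abstract}

\section{Introduction}

Large-sample theory for causal inference under interference usually rests on two restrictions. Each outcome depends mainly on a few treatments, and the treatments are independent or nearly so \citep[e.g.,][]{aronow,leung,gao}. An experimenter can enforce the second restriction by design. It is much less plausible when the treatments are observed connections, such as railways or friendships, because connections cluster, compete for resources, and respond to common shocks.

\citet{chen} introduced a design-based framework for such edge interventions. Their main result, Theorem~3 of their paper, shows that an inverse probability weighting (IPW) estimator is asymptotically normal. They point out two limitations. First, the local treatment of each unit must be independent of all but a few others. This excludes exponential random graph models (ERGMs) with global dependence, including the Markov graphs of \citet{frank}. Second, the estimated ERGM parameter is treated as if it were the true one. Neither limitation is an artifact of the proof: we show that the conclusion can fail for their estimator when either is dropped.

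We modify the estimator so that local dependence is no longer needed. We visit the potential edges in turn. We keep the observed status of each with a suitable probability, and then redraw it in a working copy of the network. The retained data have exactly the distribution of an experiment with independent treatments, some of which are missing. The only condition on the network distribution is conditional overlap, which says that no edge is almost determined by the others. The resulting IPW estimator is asymptotically normal under the first of the two rate conditions of \citet{chen}, with their dependence neighborhoods replaced by the overlaps between exclusion neighborhoods.

We next allow the ERGM to be estimated. We fit it to a slightly perturbed sufficient statistic and condition on that statistic. The conditional distribution of the network is then nearly free of the unknown parameter. Conditioning makes all edges dependent, but it preserves conditional overlap, so the first result applies. This argument does not require the ERGM estimator to have a limiting distribution or a root-$n$ rate. The normal approximation is centered at the mean outcome under a prespecified strategy or a strategy defined from the fitted model. For the strategy defined from the unknown true model, we prove that uniformly consistent estimation is impossible in general, and we give an interval that nevertheless has uniform coverage.

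Existing limit theorems for dependent treatments use further structure. \citet{kuriksha} study edge treatments generated from independent node assignments. \citet{he} remove the dependence due to cluster assignments in two-stage designs by reweighting, and \citet{bhowal} treat Ising assignments on random graphs. Martingale results for adaptive experiments assume that conditional variances stabilize \citep[e.g.,][]{sengupta,li}. For ERGMs, subgraph counts are asymptotically normal in some regimes and not in others \citep{fang,miao}. The closest results without a mixing condition are the studentized limit theorems for conditionally centered sums of \citet{comets} and \citet{deb}. The former concerns local functions on a lattice, and the latter assumes summable discrete derivatives of every order for the conditional means. We need neither locality nor summability of the interactions.

Our construction borrows several ideas. Extracting a common component from conditional distributions underlies the splitting of Markov chains \citep{nummelin,mykland} and domination by product measures \citep{liggett}. Resampling and rejection sampling have been used to imitate a different assignment mechanism \citep[e.g.,][]{dudik,thams}, and \citet{kandiros} weight by auxiliary events under a design of their own. Conditioning on a perturbed sufficient statistic follows the approximate co-sufficient sampling of \citet{barber}, and our perturbation is of the type used in differential privacy \citep{dwork}. Our contribution is to combine these devices into a normal approximation for causal estimators that assumes only overlap of the assignment mechanism.

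Section~\ref{sec:setup} recalls the framework, and Section~\ref{sec:method} presents the estimator and the main results. Section~\ref{sec:examples} gives counterexamples and lower bounds, and Section~\ref{sec:conclusion} discusses limitations. Proofs are in the supplementary material.

\section{The framework for edge interventions}\label{sec:setup}

\subsection{Setup}

We adopt the setting of \citet{chen}. There are $n$ units and a set $\mathcal E$ of unordered pairs of units, called dyads, on which an edge is feasible. The treatment is the network $\bm A\in\{0,1\}^{\mathcal E}$. Unit $i$ has potential outcomes $Y_i(\bm a)$, an observed outcome $Y_i=Y_i(\bm A)$, and a prespecified exclusion neighborhood $\mathcal N_i$. Its local treatment $\bm a_i$ is the restriction of $\bm a$ to the dyads with both endpoints in $\mathcal N_i$.

\begin{assumption}[Local interference and bounded outcomes]\label{asm:local}
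For every $i$, $Y_i(\bm a)$ depends on $\bm a$ only through $\bm a_i$, and $|Y_i(\bm a)|\le M$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{asm:unconf}
Given the covariates, $\bm A$ is independent of the potential outcomes.
\end{assumption}

We condition on the covariates and potential outcomes throughout. Randomness comes only from $\bm A$ and from independent random numbers drawn by the analyst. Unless we say otherwise, every quantity may depend on $n$.

\subsection{Causal estimands and the existing limit theorem}

A treatment strategy $q$ specifies a distribution $q_i$ for the local treatment of each unit. The estimand is
\[
\theta=\frac1n\sum_{i=1}^n\theta_i,\qquad \theta_i=\sum_{\bm a_i}q_i(\bm a_i)Y_i(\bm a_i).
\]
We allow general strategies. The estimand $\theta^\delta$ of \citet{chen} corresponds to the tilted strategy
\begin{equation}\label{eq:tilt}
q_i(\bm a_i)\propto \exp\{\lambda_\delta\, e(\bm a_i)\}\,\pr(\bm A_i=\bm a_i),
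\end{equation}
where $e(\cdot)$ counts edges. Their estimator is $\hat\theta_1^\delta=n^{-1}\sum_i w_i(\bm A_i)Y_i$, with $w_i(\bm a_i)=q_i(\bm a_i)/\pr(\bm A_i=\bm a_i)$.

They assume that these weights are bounded, which we call marginal overlap. They also assume local dependence: $\bm A_i$ is independent of the local treatments of the units outside a set $\mathcal R_i$. Their Theorem~3 gives asymptotic normality of $\hat\theta^\delta_1$ if $\sum_i|\mathcal R_i|=o(n^2)$ and
\begin{equation}\label{eq:oldrate}
\frac{\max_i|\mathcal R_i|^2}{n^2\{\var(\hat\theta_1^\delta)\}^{3/2}}\to0,\qquad
\frac{\max_i|\mathcal R_i|^{3/2}}{n^{3/2}\,\var(\hat\theta_1^\delta)}\to0 .
\end{equation}
Under global dependence, $|\mathcal R_i|$ is of order $n$ and these conditions fail.

\section{Identification and estimation}\label{sec:method}

\subsection{Identification by thinning}\label{sec:thin}

Suppose first that the distribution of $\bm A$ is known. Partition $\mathcal E$ into cells $t=1,\dots,T$. The default choice is one dyad per cell. Let $B_t$ be the restriction of $\bm A$ to cell $t$. Let $p_t(b\mid\bm a)$ be the probability that $B_t=b$ given that all other cells agree with $\bm a$.

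Write $\mathcal C_i$ for the set of cells that contain a dyad of $\bm A_i$, and define
\[
\mathcal O_i=\{i\}\cup\{j:\mathcal C_i\cap\mathcal C_j\ne\emptyset\},\qquad D=\max_i|\mathcal O_i|.
\]
Unlike $\mathcal R_i$, the set $\mathcal O_i$ does not involve the distribution of the network.

\begin{assumption}[Conditional overlap]\label{asm:overlap}
There are nonnegative functions $\rho_1,\dots,\rho_T$ and a number $\alpha>0$ such that
\begin{enumerate}
\item[(a)] $p_t(b\mid\bm a)\ge\rho_t(b)$ for all $t$, all $b$, and all $\bm a$ of positive probability;
\item[(b)] $\pi_i(\bm a_i)\ge\alpha\, q_i(\bm a_i)$ for all $i$ and $\bm a_i$, where
\[
\pi_i(\bm a_i)=\prod_{t\in\mathcal C_i}\ \sum_{b\sim\bm a_i}\rho_t(b)
\]
and $b\sim\bm a_i$ means that $b$ and $\bm a_i$ agree on their common dyads.
\end{enumerate}
\end{assumption}

Two cases explain the scope of Assumption~\ref{asm:overlap}. First, if the cells are independent, we may take $\rho_t(b)=\pr(B_t=b)$. Then $\pi_i(\bm a_i)=\pr(\bm A_i=\bm a_i)$, and the assumption is marginal overlap. This covers both families for which \citet{chen} verify local dependence: Bernoulli graphs, and the block models of \citet{schweinberger} with the dyads within each block forming one cell.

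Second, let the cells be dyads, with $|\mathcal C_i|\le K$. Suppose that the conditional log odds of each dyad varies by at most $\kappa$ as the rest of the network varies. Take $\rho_t(b)=\min_{\bm a}p_t(b\mid\bm a)$. The logarithm of the logistic function is $1$-Lipschitz, so $\rho_t(b)\ge e^{-\kappa}\max_{\bm a}p_t(b\mid\bm a)$. By the chain rule, $\pr(\bm A_i=\bm a_i)$ is at most the product of these maxima over $t\in\mathcal C_i$. Hence the strategy \eqref{eq:tilt} satisfies Assumption~\ref{asm:overlap} with
\begin{equation}\label{eq:alpha}
\alpha=\exp\{-K(\kappa+|\lambda_\delta|)\}.
\end{equation}
Here $\kappa$ need not be small, edges may be rare, and every pair of edges may have a correlation bounded away from zero.

We now describe the thinning sweep. Start from the working copy $\bm A^{(0)}=\bm A$. For $t=1,\dots,T$, carry out two steps, each with fresh random numbers.
\begin{enumerate}
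\item \emph{Thin.} With probability $\rho_t(B_t)/p_t(B_t\mid\bm A^{(t-1)})$, retain the cell and set $\xi_t=B_t$. Otherwise set $\xi_t=*$.
\item \emph{Refresh.} Whether or not the cell was retained, form $\bm A^{(t)}$ from $\bm A^{(t-1)}$ by redrawing cell $t$ from $p_t(\cdot\mid\bm A^{(t-1)})$.
\end{enumerate}
Let $S_i$ indicate that every cell in $\mathcal C_i$ is retained. The thinned IPW estimator is
\begin{equation}\label{eq:est}
\hat\theta=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=S_i\,\frac{q_i(\bm A_i)}{\pi_i(\bm A_i)}\,Y_i,
\end{equation}
with $Z_i=0$ when $S_i=0$. The redrawn edges affect only the retention probabilities. The treatments and outcomes in \eqref{eq:est} are the observed ones.

\begin{theorem}\label{thm:ident}
Under Assumptions~\ref{asm:local} to~\ref{asm:overlap}, $\xi_1,\dots,\xi_T$ are mutually independent, with $\pr(\xi_t=b)=\rho_t(b)$ for $b\neq *$. Each $Z_i$ is a function of $(\xi_t:t\in\mathcal C_i)$ and has mean $\theta_i$. In particular, $\theta=\E(\hat\theta)$.
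\end{theorem}

The thinning step makes $\xi_t$ independent of the other cells. The refreshing step erases the observed $B_t$ from the working copy, so that later decisions carry no information about $\xi_t$. The cost is one pass of a Gibbs sampler, which for an ERGM involves no normalizing constant. With independent cells and $\rho_t(b)=\pr(B_t=b)$, every cell is retained, and $\hat\theta=\hat\theta_1^\delta$ for the strategy \eqref{eq:tilt}.

\subsection{Estimation with a fitted network model}\label{sec:model}

Now let the cells be dyads, and suppose that $\bm A$ follows the constrained ERGM
\[
\pr_\eta(\bm A=\bm a)=\exp\{g_0(\bm a)+\eta^\top g(\bm a)-\psi(\eta)\},\qquad \bm a\in\{0,1\}^{\mathcal E},
\]
with unknown $\eta\in\Theta\subset\mathbb R^d$. The statistic $g$ and the known offset $g_0$ may involve covariates. We write $|\cdot|$ for the Euclidean norm of a vector.

\begin{assumption}[Network model]\label{asm:ergm}
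The set $\Theta$ is compact and convex, and $|\eta'|\le R$ on $\Theta$. Changing one dyad changes $g$ by at most $L$ in norm. For all $\eta'\in\Theta$, the smallest eigenvalue of the Fisher information $\var_{\eta'}\{g(\bm A)\}$ is at least $I_n>0$.
\end{assumption}

Assumption~\ref{asm:ergm} bounds the information only from below, so it permits phase transitions. For example, let $g$ count edges, two-stars, and triangles. Suppose that the graph $\mathcal E$ has bounded degrees and contains order $n$ vertex-disjoint triangles. Then $L$ and $\kappa$ are bounded on any bounded $\Theta$. Choose one dyad from each of these triangles. Given all other dyads, the chosen ones are independent and $g$ is additive in them. The change statistic of each takes the values $(1,0,0)$, $(1,1,0)$, and $(1,2,1)$ with probabilities bounded away from zero. These vectors span $\mathbb R^3$, so the law of total variance allows $I_n$ of order $n$, however strong the interactions are.

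Choose a noise level $\tau>0$. Draw $\zeta\in\mathbb R^d$ with density proportional to $\exp(-|z|/\tau)$, and set
\[
\tilde g=g(\bm A)+\zeta,\qquad \hat\eta=\arg\max_{\eta'\in\Theta}\{\eta'^\top\tilde g-\psi(\eta')\}.
\]
The fitted conditional distribution of the network given $\tilde g$ is
\begin{equation}\label{eq:working}
\hat P(\bm a)\propto\exp\{g_0(\bm a)+\hat\eta^\top g(\bm a)-|\tilde g-g(\bm a)|/\tau\}.
\end{equation}
Let $p_{t,\eta'}$ denote the conditional probabilities under $\pr_{\eta'}$. The last term in \eqref{eq:working} shifts each conditional log odds by at most $L/\tau$. Therefore $\hat P$ satisfies Assumption~\ref{asm:overlap}(a) with
\begin{equation}\label{eq:rhohat}
\rho_t(b)=e^{-L/\tau}\min_{\bm a}p_{t,\hat\eta}(b\mid\bm a).
\end{equation}
We run the sweep on the observed network, using the conditional probabilities of $\hat P$ and the functions \eqref{eq:rhohat}, and compute \eqref{eq:est}.

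The strategy $q$ may be any function of $\tilde g$. Write $q^{\eta'}$ for the tilt \eqref{eq:tilt} of $\pr_{\eta'}$ and $\theta^\delta(\eta')$ for its estimand. The leading choice is the fitted strategy $q^{\hat\eta}$. Its estimand $\theta^\delta(\hat\eta)$ is the one obtained under the convention of \citet{chen} that $\hat\eta$ generated the data.

\subsection{Asymptotic properties}

Let $v$ be the variance of $\hat\theta$ when the $\xi_t$ are independent with $\pr(\xi_t=b)=\rho_t(b)$. For a known network distribution, $v=\var(\hat\theta)$ by Theorem~\ref{thm:ident}. Define
\[
W=\frac{\hat\theta-\theta}{\sqrt v},\qquad \epsilon_n=\Big(\frac M\alpha\Big)^3\frac{D^2}{n^2v^{3/2}},
\]
with $W=0$ and $\epsilon_n=\infty$ if $v=0$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Our first main result concerns a known distribution.

\begin{theorem}\label{thm:clt}
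Under Assumptions~\ref{asm:local} to~\ref{asm:overlap}, $\E(\hat\theta-\theta)^2\le M^2D/(\alpha n)$ and
\[
\sup_x|\pr(W\le x)-\Phi(x)|\le216\,\epsilon_n .
\]
In particular, if $M/\alpha$ is bounded and $D^2n^{-2}v^{-3/2}\to0$, then $W$ converges in distribution to $N(0,1)$.
\end{theorem}

The rate condition is the first condition in \eqref{eq:oldrate}, with $\mathcal O_i$ in place of $\mathcal R_i$. For Bernoulli graphs and block models, Theorem~\ref{thm:clt} therefore recovers the theorem of \citet{chen} for their own estimator. It also covers every other distribution with conditional overlap, even if each $\mathcal R_i$ is the whole population. When $D$ and $M/\alpha$ are bounded and $v$ is of order $1/n$, the approximation error is $O(n^{-1/2})$, as for independent observations.

Our second main result concerns the fitted model. Here $\theta$, $v$, and $\epsilon_n$ are functions of $\tilde g$, and $\alpha$ is the largest number for which Assumption~\ref{asm:overlap}(b) holds with \eqref{eq:rhohat}. Define
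\[
\Lambda_n=1+\log n+d\log(1+2RLn^2),\qquad r_n=2\sqrt{\Lambda_n/I_n},\qquad \omega_n=n^{-1}+3d\tau r_n,
\]
and let $\TV$ denote total variation distance.

\begin{theorem}\label{thm:fitted}
Under Assumptions~\ref{asm:local}, \ref{asm:unconf}, and~\ref{asm:ergm}, for every $\eta\in\Theta$,
\begin{equation}\label{eq:tv}
\E_\eta\,\TV\{\pr_\eta(\bm A\in\cdot\mid\tilde g),\hat P\}\le\omega_n .
\end{equation}
For every strategy determined by $\tilde g$, the estimator of Section~\ref{sec:model} satisfies
\begin{equation}\label{eq:be}
\E_\eta\sup_x|\pr_\eta(W\le x\mid\tilde g)-\Phi(x)|\le\E_\eta\min(1,216\,\epsilon_n)+\omega_n .
\end{equation}
\end{theorem}

Theorem~\ref{thm:fitted} shows that fitting the model adds $\omega_n$ to the approximation error and requires no correction to $v$. For fixed $d$, $R$, and $L$, we have $\omega_n\to0$ whenever $\tau^2\log n=o(I_n)$. The next result uses only primitive conditions.

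\begin{corollary}\label{cor:primitive}
Suppose Assumptions~\ref{asm:local}, \ref{asm:unconf}, and~\ref{asm:ergm} hold. Suppose that $1\le|\mathcal C_i|\le K$ and $Y_i(\bm a)\ge c>0$ for all $i$ and $\bm a$, and that under each $\pr_{\eta'}$, $\eta'\in\Theta$, the conditional log odds of each dyad varies by at most $\kappa$. Let $d,R,L,\tau,K,\kappa,M,c$, and $\lambda_\delta$ be fixed, and let $D$ be bounded. Then, for the fitted strategy, $nv$ is bounded away from zero and infinity, and
\[
\sup_{\eta\in\Theta}\sup_x\left|\pr_\eta\left\{\frac{\hat\theta-\theta^\delta(\hat\eta)}{\sqrt v}\le x\right\}-\Phi(x)\right|
=O\left(\frac1{\sqrt n}+\sqrt{\frac{\log n}{I_n}}\right).
\]
\end{corollary}

The lower bounds on $|\mathcal C_i|$ and on the outcomes serve only to keep $nv$ away from zero. For the Markov graph in Section~\ref{sec:model}, the error is $O(\sqrt{\log n/n})$ on every bounded parameter set.

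With independent edges, the perturbation can be made costless relative to the variance used by \citet{chen}. In that case, under the product distribution, \eqref{eq:rhohat} retains each dyad with probability $e^{-L/\tau}$ independently of its value. This multiplies $\E(Z_iZ_j)$ by $\exp(|\mathcal C_i\cap\mathcal C_j|L/\tau)$. Hence $v$ differs from the variance of $\hat\theta^\delta_1$ with $\hat\eta$ treated as true by at most $(e^{KL/\tau}-1)e^{K|\lambda_\delta|}M^2D/n$. For fixed $K,L,M$, and $\lambda_\delta$, this is $o(D/n)$ if $\tau\to\infty$.

Because \eqref{eq:be} is conditional on $\tilde g$, it also describes the error about $\theta^\delta(\eta)$. For the fitted strategy, its right side bounds the Kolmogorov distance between
\begin{equation}\label{eq:conv}
\hat\theta-\theta^\delta(\eta)\qquad\text{and}\qquad \sqrt v\,G+\{\theta^\delta(\hat\eta)-\theta^\delta(\eta)\},
\end{equation}
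where $G$ is standard normal and independent of $\tilde g$. The term in braces would remain even if all potential outcomes were known. In the setting of Corollary~\ref{cor:primitive}, it is $o_{\pr}(\sqrt v)$ if $\theta^\delta(\cdot)$ has a bounded Lipschitz constant and $I_n/(n\log n)\to\infty$, by \eqref{eq:mle} below. The normal limit then holds about $\theta^\delta(\eta)$ as well. Proposition~\ref{prop:impossible} shows that some condition on $\theta^\delta(\cdot)$ is unavoidable.

\subsection{Variance estimation and confidence intervals}

Let $\Omega$ be the $n\times n$ matrix with entries $\bone(j\in\mathcal O_i)$. Following \citet{gao}, we set its negative eigenvalues to zero, and we call the result $\Omega_+$. Define
\[
\hat v=\frac1{n^2}\sum_{i,j}(\Omega_+)_{ij}(Z_i-\hat\theta)(Z_j-\hat\theta).
\]
To reduce the dependence on random numbers, one may repeat the sweep with the same $\bm A$ and $\tilde g$. Let $\bar\theta$ and $\bar v$ be the averages of $\hat\theta$ and $\hat v$ over any fixed number of sweeps, or their expectations over the sweep. For $\gamma\in(0,1)$, put $z_\gamma=\Phi^{-1}(1-\gamma/2)$ and $c_\gamma=2\phi(z_\gamma)/\gamma$.

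\begin{theorem}\label{thm:ci}
There is a constant $C_\gamma$, depending only on $\gamma$, such that each of the intervals
\[
\hat\theta\pm z_\gamma\sqrt{\hat v}\qquad\text{and}\qquad\bar\theta\pm c_\gamma\sqrt{\bar v}
\]
misses $\theta$ with probability at most $\gamma+C_\gamma\sqrt{\epsilon_n}$ in the setting of Theorem~\ref{thm:clt}, and at most $\gamma+\E_\eta\min(1,C_\gamma\sqrt{\epsilon_n})+\omega_n$ in the setting of Theorem~\ref{thm:fitted}.
\end{theorem}

At the $95\%$ level, averaging replaces $1.96$ by $2.34$. This constant comes from a convex-order tail bound, as in \citet{meilijson}. For a known distribution, taking expectations over the sweep removes the auxiliary randomness entirely.

We can also cover the estimand defined from the true parameter, by the projection method of \citet{berger}.

\begin{corollary}\label{cor:union}
In the setting of Corollary~\ref{cor:primitive}, suppose $I_n/\log n\to\infty$. Let $\mathcal I(\eta')$ be the interval $\hat\theta\pm z_\gamma\sqrt{\hat v}$ for the strategy $q^{\eta'}$, computed from a common sweep. Then the union of $\mathcal I(\eta')$ over $\{\eta'\in\Theta:|\eta'-\hat\eta|\le r_n\}$ contains $\theta^\delta(\eta)$ with probability at least $1-\gamma-o(1)$, uniformly in $\eta\in\Theta$.
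\end{corollary}

\section{Examples and lower bounds}\label{sec:examples}

All examples use the strategy \eqref{eq:tilt} with fixed $\lambda_\delta$. The $n=kD$ units form $k$ groups of size $D\ge2$. Each group contains one feasible dyad, with status $B_t$, which is the local treatment of every member. Let $P^{(a)}$ be the distribution under which a fair coin decides whether $B_1,\dots,B_k$ are independent Bernoulli$(a)$ or independent Bernoulli$(1-a)$ variables.

We first show that the original estimator has to be modified.

\begin{proposition}\label{prop:fail}
Let $D=2$, and let $Y_i=B_t$ for the units in group $t$.
\begin{enumerate}
\item[(a)] Under $P^{(1/4)}$, $\hat\theta_1^\delta$ is inconsistent.
\item[(b)] There are distributions with pairwise independent $B_1,\dots,B_k$ under which $\var(\hat\theta_1^\delta)$ is of order $1/n$ and the standardized $\hat\theta_1^\delta$ has a non-normal limit.
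\end{enumerate}
In both cases, Theorem~\ref{thm:clt} applies to $\hat\theta$ with $\epsilon_n=O(n^{-1/2})$.
\end{proposition}

Part (b) shows that local dependence, which \citet{chen} state for pairs of units, must be understood as joint independence of $\bm A_i$ from $(\bm A_j:j\notin\mathcal R_i)$. Their proof uses independence in this joint form.

Estimation of the model also matters for $\hat\theta^\delta_1$. Take the outcomes of Proposition~\ref{prop:fail} and independent Bernoulli$(p)$ edges, and estimate $p$ by the edge frequency $\bar B$. Then $\hat\theta_1^\delta=\bar Be^{\lambda_\delta}/(1-\bar B+\bar Be^{\lambda_\delta})$, which equals the fitted estimand exactly. By the delta method, its standardized error about the true estimand has limiting standard deviation $(1-p+pe^{\lambda_\delta})^{-1}$. Thus neither centering gives a standard normal limit when $\lambda_\delta\neq0$.

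We next show that the mean squared error in Theorem~\ref{thm:clt} has the best possible worst-case order.

\begin{proposition}\label{prop:lower}
For $0<\alpha\le1/4$, $P^{(\alpha)}$ satisfies Assumption~\ref{asm:overlap} with constant $\alpha$. Under this known distribution, every estimator $\tilde\theta$, randomized or not, satisfies
\[
\sup\E(\tilde\theta-\theta^\delta)^2\ge\frac{M^2}{768\,(1+\alpha n/D)},
\]
where the supremum is over potential outcomes satisfying Assumption~\ref{asm:local}.
\end{proposition}

For $\alpha n\ge D$, this matches $M^2D/(\alpha n)$ up to an absolute constant. Every edge has marginal probability $1/2$ under $P^{(\alpha)}$. Taking $\alpha=1/n$ therefore shows that marginal overlap alone does not permit consistent estimation.

The last result explains the centering in Corollary~\ref{cor:primitive}.

\begin{proposition}\label{prop:impossible}
There are models and potential outcomes satisfying the conditions of Corollary~\ref{cor:primitive}, with $d=1$ and $I_n$ of order $n$, and a constant $c_0>0$, such that for all large $n$, every estimator $\tilde\theta$ satisfies
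\[
\sup_{\eta\in\Theta}\pr_\eta\{|\tilde\theta-\theta^\delta(\eta)|\ge c_0\}\ge\frac1{2e}.
\]
This holds even if all potential outcomes are known.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

Conditional overlap can replace local dependence in the large-sample theory of edge interventions. It also survives conditioning on a perturbed sufficient statistic, which lets us fit the network model on the same data. The proofs make little use of the graph structure, so the construction applies to dependent unit-level treatments as well.

The method has costs. Thinning discards observations, and the overlap constant in \eqref{eq:alpha} decays exponentially in $K\kappa$. Proposition~\ref{prop:lower} establishes optimality only in order and in the worst case, and other estimators can be more precise in a particular model. Theorem~\ref{thm:fitted} assumes a correctly specified ERGM. Finally, our results are theoretical. Numerical work is needed to guide the choice of the cells and of $\tau$.

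\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\LARGE\bf Supplementary Material\end{center}

Section~\ref{app:main} proves the results of Section~\ref{sec:method}, and Section~\ref{app:examples} proves those of Section~\ref{sec:examples}.

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:ident}}

We prove by induction on $t$ that $\xi_1,\dots,\xi_t,\bm A^{(t)}$ are mutually independent and that $\bm A^{(t)}$ has the distribution of $\bm A$. This is trivial for $t=0$. Assume it for $t-1$.

Cell $t$ has not yet been redrawn, so its value in $\bm A^{(t-1)}$ is $B_t$. Let $\bm H$ denote the other cells of $\bm A^{(t-1)}$. By the induction hypothesis, the distribution of $B_t$ given $\bm H$ is $p_t(\cdot\mid\bm A^{(t-1)})$, which is a function of $\bm H$. Thus, for $b\ne*$,
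\[
\pr(\xi_t=b\mid\bm H)=p_t(b\mid\bm A^{(t-1)})\,\frac{\rho_t(b)}{p_t(b\mid\bm A^{(t-1)})}=\rho_t(b).
\]
If $p_t(b\mid\bm A^{(t-1)})=0$, then the first and last expressions both vanish, by Assumption~\ref{asm:overlap}(a). Hence $\xi_t$ has the stated distribution and is independent of $\bm H$.

The network $\bm A^{(t)}$ is a function of $\bm H$ and of random numbers independent of $(\xi_t,\bm H)$. It is therefore independent of $\xi_t$. It has the distribution of $\bm A$, because cell $t$ is redrawn from its conditional distribution. Finally, the pair $(\xi_t,\bm A^{(t)})$ is a function of $\bm A^{(t-1)}$ and fresh random numbers, so it is independent of $(\xi_1,\dots,\xi_{t-1})$. This completes the induction.

The event $\{S_i=1,\bm A_i=\bm a_i\}$ occurs exactly when $\xi_t\ne*$ and $\xi_t\sim\bm a_i$ for all $t\in\mathcal C_i$. Its probability is thus $\pi_i(\bm a_i)$. By Assumption~\ref{asm:local}, almost surely,
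\begin{equation}\label{eq:Z}
Z_i=\sum_{\bm a_i:\,\pi_i(\bm a_i)>0}\bone(S_i=1,\bm A_i=\bm a_i)\frac{q_i(\bm a_i)}{\pi_i(\bm a_i)}Y_i(\bm a_i),
\end{equation}
which is a function of $(\xi_t:t\in\mathcal C_i)$. Since $q_i$ vanishes wherever $\pi_i$ does, $\E(Z_i)=\theta_i$. \QEDB

\subsection{Proof of Theorem~\ref{thm:clt}}

A graph on $\{1,\dots,n\}$ is a dependency graph for $y_1,\dots,y_n$ if any two disjoint sets of vertices with no edge between them index independent collections. We use the following published bound.

\begin{lemma}[{\citealp[Theorem~2.2]{rinott}}]\label{lem:rinott}
Let $y_1,\dots,y_n$ have mean zero, satisfy $|y_i|\le\beta$, and have a dependency graph with maximum degree less than $D$. If $\sigma^2=\var(\sum_iy_i)>0$, then
\[
\sup_x\Big|\pr\Big(\sum_iy_i\le\sigma x\Big)-\Phi(x)\Big|\le\frac{D\beta}{\sigma}\Big(\frac1{\sqrt{2\pi}}+16h+10h^2\Big),\qquad h=\frac{\beta\sqrt{nD}}{\sigma}.
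\]
\end{lemma}

Summing Assumption~\ref{asm:overlap}(b) over $\bm a_i$ gives $\alpha\le1$. From \eqref{eq:Z}, $|Z_i|\le M/\alpha$ and $\E(Z_i^2)\le M^2/\alpha$. Put $y_i=Z_i-\theta_i$, $\beta=2M/\alpha$, and $\sigma^2=n^2v$. Then $|y_i|\le\beta$.

Join distinct units $i$ and $j$ when $j\in\mathcal O_i$. Two disjoint sets of units with no edge between them use disjoint sets of cells. By Theorem~\ref{thm:ident}, this is a dependency graph, and its maximum degree is $D-1$. At most $nD$ covariances are nonzero, so
\[
\sigma^2\le nDM^2/\alpha\le nD\beta^2 .
\]
The first inequality is the bound on the mean squared error, and the second gives $h\ge1$. Since
\begin{equation}\label{eq:h}
\frac{D\beta}{\sigma}h^2=\frac{nD^2\beta^3}{\sigma^3}=8\epsilon_n,
\end{equation}
the bound in Lemma~\ref{lem:rinott} is at most $27\times8\,\epsilon_n$. \QEDB

\subsection{Proof of Theorem~\ref{thm:fitted}}

\emph{Step 1: the error of $\hat\eta$.} We show that
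\begin{equation}\label{eq:mle}
\pr_\eta(|\hat\eta-\eta|>r_n)\le n^{-1}+d\tau r_n .
\end{equation}
Let $\ell(\eta')=\eta'^\top g(\bm A)-\psi(\eta')$, and let $\hat\eta_0$ maximize $\ell$ over $\Theta$. The Hessian of $\psi$ is the Fisher information, so $\ell$ is $I_n$-strongly concave on the convex set $\Theta$. Therefore
\begin{equation}\label{eq:concave}
\ell(\hat\eta_0)-\ell(\eta')\ge I_n|\hat\eta_0-\eta'|^2/2\qquad(\eta'\in\Theta).
\end{equation}
The analogous inequality holds for the function $\ell(\eta')+\eta'^\top\zeta$ and its maximizer $\hat\eta$. Evaluate each inequality at the other maximizer and add them. This gives $I_n|\hat\eta-\hat\eta_0|^2\le(\hat\eta-\hat\eta_0)^\top\zeta$, so $|\hat\eta-\hat\eta_0|\le|\zeta|/I_n$.

The gradient $g(\bm A)-\E_{\eta'}g$ of $\ell$ has norm at most $L|\mathcal E|\le Ln^2$. By a volume comparison, $\Theta$ has a $(Ln^2)^{-1}$-net $\Theta_0\subset\Theta$ with $|\Theta_0|\le(1+2RLn^2)^d$. Each likelihood ratio $\exp\{\ell(\eta')-\ell(\eta)\}$ has mean one under $\pr_\eta$. By Markov's inequality and a union bound, with probability at least $1-1/n$, all the ratios with $\eta'\in\Theta_0$ are at most $n|\Theta_0|$. On this event $\ell(\hat\eta_0)-\ell(\eta)\le\Lambda_n$, and \eqref{eq:concave} gives $|\hat\eta_0-\eta|\le r_n/\sqrt2$.

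The variable $|\zeta|$ has a gamma distribution with shape $d$ and scale $\tau$. Hence
\[
\pr(|\zeta|/I_n>r_n/4)\le\frac{4d\tau}{I_nr_n}=\frac{d\tau r_n}{\Lambda_n}\le d\tau r_n .
\]
Since $1/\sqrt2+1/4<1$, \eqref{eq:mle} follows.

\medskip
\emph{Step 2: the conditional distribution.} Let $P^*$ be the distribution of $\bm A$ given $\tilde g$ under $\pr_\eta$, and let $\E^*$ be its expectation. By Bayes' rule, $P^*$ is \eqref{eq:working} with $\eta$ in place of $\hat\eta$. Because $\hat\eta$ is a function of $\tilde g$,
\[
\frac{\hat P(\bm a)}{P^*(\bm a)}=\frac{X(\bm a)}{\E^*X},\qquad X(\bm a)=\exp[(\hat\eta-\eta)^\top\{g(\bm a)-\tilde g\}].
\]
We have $\E^*|X/\E^*X-X|=|1-\E^*X|\le\E^*|X-1|$. Thus
\[
\TV(P^*,\hat P)=\tfrac12\E^*|X/\E^*X-1|\le\E^*|X-1| .
\]
Fix $r>0$. The event $\{|\hat\eta-\eta|\le r\}$ is determined by $\tilde g$, and on it $|X(\bm A)-1|\le e^{r|\zeta|}-1$. If $d\tau r\le1/2$, then
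\[
\E(e^{r|\zeta|})=(1-\tau r)^{-d}\le(1-d\tau r)^{-1}\le1+2d\tau r .
\]
It follows that
\[
\E_\eta\TV(P^*,\hat P)\le\pr_\eta(|\hat\eta-\eta|>r)+2d\tau r ,
\]
and this inequality is trivial if $d\tau r>1/2$. Taking $r=r_n$ and using \eqref{eq:mle} proves \eqref{eq:tv}.

\medskip
\emph{Step 3: the normal approximation.} Condition on $\tilde g$. Then $\hat P$, the $\rho_t$, the strategy, $\theta$, and $v$ are fixed. The statistic $W$ is a fixed function of $\bm A$ and of independent random numbers. If $\bm A$ had distribution $\hat P$, Assumption~\ref{asm:overlap} would hold, and Theorem~\ref{thm:clt} would bound the Kolmogorov distance by $\min(1,216\epsilon_n)$. Replacing $\hat P$ by $P^*$ as the distribution of $\bm A$ changes the probability of any event by at most $\TV(P^*,\hat P)$. Taking expectations over $\tilde g$ proves \eqref{eq:be}. \QEDB

\subsection{Proof of Corollary~\ref{cor:primitive}}

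We bound $\epsilon_n$ for every value of $\tilde g$ and every strategy $q^{\eta'}$ with $\eta'\in\Theta$. The conditional log odds under $\hat\eta$ and $\eta'$ differ by at most $2RL$. Hence \eqref{eq:rhohat} satisfies
\[
\rho_t(b)\ge e^{-(\kappa+2RL+L/\tau)}\max_{\bm a}p_{t,\eta'}(b\mid\bm a).
\]
The argument leading to \eqref{eq:alpha} gives $\alpha\ge\exp\{-K(\kappa+2RL+L/\tau+|\lambda_\delta|)\}$. Thus $nv\le M^2D/\alpha$ is bounded.

For a lower bound, work under the product distribution that defines $v$. Let $s_t=\rho_t(0)+\rho_t(1)$, so that $0<s_t\le e^{-L/\tau}$. The indicators $\bone(\xi_t=*)$ are independent, with variances $s_t(1-s_t)$. If $t\in\mathcal C_i$, then $Z_i=0$ on $\{\xi_t=*\}$. Otherwise $Z_i$ is independent of $\xi_t$. Therefore
\[
\cov\Big\{\sum_iZ_i,\bone(\xi_t=*)\Big\}=-(1-s_t)\sum_{i:\,t\in\mathcal C_i}\theta_i .
\]
Since $\theta_i\ge c$ and each $\mathcal C_i$ is nonempty, Bessel's inequality gives
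\[
n^2v\ge\sum_t\frac{1-s_t}{s_t}\Big(\sum_{i:\,t\in\mathcal C_i}\theta_i\Big)^2\ge(e^{L/\tau}-1)c^2n .
\]
Consequently $\epsilon_n=O(n^{-1/2})$, uniformly in $\tilde g$ and $\eta'$. Also $\omega_n=O(n^{-1}+\sqrt{\log n/I_n})$. The result follows from \eqref{eq:be} with $\eta'=\hat\eta$. \QEDB

\subsection{Proof of Theorem~\ref{thm:ci}}

Consider first a known distribution, and keep the notation of the proof of Theorem~\ref{thm:clt}. We begin by showing that
\begin{equation}\label{eq:under}
\E(1-\hat v/v)_+\le48\,\epsilon_n .
\end{equation}
Let $y=(y_i)$, $\bar y=n^{-1}\sum_iy_i$, and $\mu=(\theta_i-\theta)$. The vector with entries $Z_i-\hat\theta$ is $y+\mu-\bar y\bone$, where $\bone$ is the vector of ones. Both $\Omega_+$ and $\Omega_+-\Omega$ are positive semidefinite, so
\begin{equation}\label{eq:quad}
n^2\hat v\ge y^\top\Omega y+2\mu^\top\Omega_+y-2\bar y\,\bone^\top\Omega_+y .
\end{equation}

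The first term has mean $\sigma^2$ and is a sum of at most $nD$ products $y_iy_j$. Such a product is independent of another product $y_ky_l$ in the sum unless $k$ or $l$ lies in $\mathcal O_i\cup\mathcal O_j$. This leaves at most $4D^2$ pairs $(k,l)$, each with covariance at most $\beta^4$ in absolute value. Hence $\var(y^\top\Omega y)\le4nD^3\beta^4$.

Bounding row sums shows that the covariance matrix of $y$ has operator norm at most $D\beta^2$ and that $\|\Omega_+\|\le\|\Omega\|\le D$. Thus $\E(u^\top\Omega_+y)^2\le nD^3\beta^4$ for every fixed vector $u$ with entries bounded by $\beta$. Apply this with $u=\mu$ and $u=\beta\bone$, and note that $|\bar y|\le\beta$. Then \eqref{eq:quad} yields
\[
\E(1-\hat v/v)_+\le\frac{6\sqrt{nD^3}\,\beta^2}{\sigma^2}=6\,\frac{D\beta}{\sigma}\,h .
\]
Since $h\ge1$, \eqref{eq:h} gives \eqref{eq:under}. By Jensen's inequality, \eqref{eq:under} also holds for $\bar v$.

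Let $G$ be standard normal. Then $\E(|G|-z_\gamma)_+=\gamma(c_\gamma-z_\gamma)$, and in particular $c_\gamma>z_\gamma$. Put $s=\sqrt{\epsilon_n}$. By enlarging $C_\gamma$, we may assume that $s\le(c_\gamma-z_\gamma)/(2c_\gamma)$. By \eqref{eq:under} and Markov's inequality, each of the events $\{\hat v<(1-s)v\}$ and $\{\bar v<(1-s)v\}$ has probability at most $48s$. Since $\sqrt{1-s}\ge1-s$, Theorem~\ref{thm:clt} shows that the first interval misses $\theta$ with probability at most
\[
48s+\pr\{|W|>(1-s)z_\gamma\}\le48s+\gamma+z_\gamma s+432s^2 .
\]

For the second interval, let $\bar W=(\bar\theta-\theta)/\sqrt v$. By Theorem~\ref{thm:clt} and Chebyshev's inequality, $\pr(|W|>x)-\pr(|G|>x)\le\min(432s^2,x^{-2})$. The integral of this bound over $x>0$ is $2\sqrt{432}\,s\le42s$. Jensen's inequality now gives
\[
\E(|\bar W|-z_\gamma)_+\le\E(|W|-z_\gamma)_+\le\gamma(c_\gamma-z_\gamma)+42s .
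\]
By Markov's inequality, the second interval misses $\theta$ with probability at most
\[
48s+\frac{\gamma(c_\gamma-z_\gamma)+42s}{(1-s)c_\gamma-z_\gamma}\le\gamma+C_\gamma s .
\]

For the fitted model, condition on $\tilde g$ and apply these bounds under $\hat P$. Then pass to $P^*$ as in Step~3 of the proof of Theorem~\ref{thm:fitted}. \QEDB

\subsection{Proof of Corollary~\ref{cor:union}}

The union can miss $\theta^\delta(\eta)$ only if $|\hat\eta-\eta|>r_n$ or $\theta^\delta(\eta)\notin\mathcal I(\eta)$. The first event has probability at most $\omega_n$ by \eqref{eq:mle}. For the second, apply Theorem~\ref{thm:ci} to the nonrandom strategy $q^\eta$. The proof of Corollary~\ref{cor:primitive} gives $\epsilon_n=O(n^{-1/2})$ for this strategy. The total probability is at most $\gamma+O(n^{-1/4})+2\omega_n$, uniformly in $\eta$, and $\omega_n\to0$. \QEDB

\section{Proofs for the examples}\label{app:examples}

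\subsection{Proof of Proposition~\ref{prop:fail}}

In both constructions $\pr(B_t=1)=1/2$. With $\bar q=e^{\lambda_\delta}/(1+e^{\lambda_\delta})$, we then have $\theta^\delta=\bar q$ and $\hat\theta_1^\delta=2\bar q\bar B$. Under $P^{(1/4)}$, $\bar B$ converges in distribution to a uniform variable on $\{1/4,3/4\}$. This proves (a).

For (b), let $k=m^2$, index the groups by pairs $(j,l)$ with $1\le j,l\le m$, and set $2B_{jl}-1=U_jV_l\varepsilon_{jl}$. All factors are independent signs, with $\E U_j=\E V_l=0$ and $\E\varepsilon_{jl}=1/2$. The signs $2B_{jl}-1$ are uncorrelated, and hence pairwise independent. Thus $\var(\hat\theta_1^\delta)=\bar q^2/k$, and the standardized estimator is
\[
\frac12\cdot\frac{\sum_jU_j}{\sqrt m}\cdot\frac{\sum_lV_l}{\sqrt m}+\frac1m\sum_{j,l}U_jV_l\Big(\varepsilon_{jl}-\frac12\Big).
\]
Given all $U_j$ and $V_l$, the second term converges to $N(0,3/4)$, uniformly in their values, by the classical Berry--Esseen theorem. The limit is therefore $G_1G_2/2+\sqrt3\,G_3/2$, for independent standard normal $G_1,G_2,G_3$. Its fourth cumulant is $3/8$, so it is not normal.

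Both distributions are mixtures of product distributions with edge probabilities in $\{1/4,3/4\}$. Assumption~\ref{asm:overlap} thus holds with $\rho_t\equiv1/4$ and $\alpha=1/4$. Then $\hat\theta=4\bar qk^{-1}\sum_t\bone(\xi_t=1)$ and $v=3\bar q^2/k$, so $\epsilon_n=O(n^{-1/2})$. \QEDB

\subsection{Proof of Proposition~\ref{prop:lower}}

Every conditional edge probability lies in $[\alpha,1-\alpha]$, so Assumption~\ref{asm:overlap} holds with $\rho_t\equiv\alpha$. Let $\bar q$ be the common value of $q_i(1)$. By exchanging the two treatment values if necessary, assume $\bar q\ge1/2$.

For the units in group $t$, set $Y_i(0)=0$ and $Y_i(1)=Mx_t$. Then $\theta^\delta=M\bar q\bar x$, where $\bar x=k^{-1}\sum_tx_t$. As a prior, draw $u$ uniformly from $[0,1]$, and given $u$ draw the $x_t$ independently from Bernoulli$(u)$. The data reveal $x_t$ only for the $J=\sum_tB_t$ groups with an edge.

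By conditioning on $u$, the posterior variance of $\bar x$ is at least $(1-J/k)^2$ times that of $u$. Given $\bm A$, the posterior variance of $u$ has mean $1/\{6(J+2)\}$, which is the Bayes risk for a binomial proportion under the uniform prior. Markov's inequality in the Bernoulli$(\alpha)$ component gives $\pr(J\le2\alpha k)\ge1/4$. On that event $1-J/k\ge1/2$. The Bayes risk, and hence the maximum risk, is at least
\[
\frac{M^2}4\cdot\frac14\cdot\frac14\cdot\frac1{6(2\alpha k+2)}=\frac{M^2}{768(1+\alpha k)} .
\]
Since $k=n/D$, this is the claim. \QEDB

\subsection{Proof of Proposition~\ref{prop:impossible}}

Take $D=2$, $Y_i=1+B_t$ in group $t$, $g_0=\log P^{(1/4)}$, $g(\bm a)=e(\bm a)$, and $\Theta=[-1,1]$. Then $\pr_\eta$ is a mixture of two product distributions, with log odds $\eta-\log3$ and $\eta+\log3$. Their weights are proportional to $\{(3+e^\eta)/4\}^k$ and $\{(1+3e^\eta)/4\}^k$. Hence we may take $L=1$ and $\kappa=2\log3$, and the law of total variance allows $I_n$ of order $k$.

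If $p$ is the marginal edge probability, then $\theta^\delta=1+pe^{\lambda_\delta}/(1-p+pe^{\lambda_\delta})$, which is strictly increasing in $p$. At $\eta=0$, we have $p=1/2$. At $\eta=1/k$, the weight of the denser component tends to $w=1/(1+e^{-1/2})>1/2$, so $p\to1/4+w/2>1/2$. Thus $\theta^\delta(1/k)-\theta^\delta(0)\ge2c_0$ for some $c_0>0$ and all large $k$.

Since $0\le e(\bm a)/k\le1$, the likelihood ratio of $\pr_{1/k}$ to $\pr_0$ is at least $e^{-1}$ everywhere. For the event $F=\{|\tilde\theta-\theta^\delta(0)|<c_0\}$, this gives $\pr_0(F^c)+\pr_{1/k}(F)\ge e^{-1}$. On $F$, the error about $\theta^\delta(1/k)$ exceeds $c_0$. One of the two error probabilities is therefore at least $1/(2e)$. \QEDB

\end{document}
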